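# Joint Convexity Is the Limit of Tractability for Strongly Monotone Games with Blockwise Packing Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask which moving constraints allow a generalized Nash equilibrium to be computed efficiently for all strongly monotone Lipschitz pseudo-gradients. A bounded, continuous, convex-valued constraint map on $\mathbb R^d$ is fixed and imposed on each of $m$ blocks of variables. For packing constraints whose feasible set has interior points, we prove a dichotomy. If the constraints are jointly convex in the sense of Rosen, a projection method converges linearly at a rate independent of $m$. In every other case, including that of shared nonconvex constraints, there are a fixed condition number and a fixed accuracy at which the problem is PPAD-hard, requires $2^{m^c}$ evaluations for some $c>0$ and infinitely many $m$, and can lack approximate solutions in $L^2$. The proof is a martingale construction that gives a converse to Nadler's contraction principle for convex-valued maps. It also gives the exact threshold of tractability for blockwise quasi-variational inequalities whose elementary projection problems have convex solution sets.

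**Keywords:** Complexity; Joint convexity; Nash equilibrium problem; Projection-like method; Quasi-variational inequality

## 1. Introduction

In a noncooperative game, each player minimizes a cost that depends on the decisions of all players. When resources are limited, the decisions available to a player depend on the others as well. Formally, player $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R^{d_i}$ and solves

$$\min\ f_i(x_i,x_{-i})\quad\text{s.t.}\quad x_i\in K_i(x_{-i}). \tag{1.1}$$

A simultaneous solution is a generalized Nash equilibrium. Suppose that the sets $K_i(x_{-i})$ are closed and convex, and that $f_i$ is differentiable and convex in $x_i$. With $K(x)=\prod_iK_i(x_{-i})$ and $F=(\nabla_{x_i}f_i)_i$, the equilibria are the solutions of the quasi-variational inequality (QVI)

$$x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K(x). \tag{1.2}$$

In 1965, Rosen [1] studied *jointly convex* constraints. This means that the feasible set $D=\{x:x\in K(x)\}$ is convex and that

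$$K_i(x_{-i})=\{y_i:(y_i,x_{-i})\in D\}\quad\text{for all }x\in D\text{ and all }i. \tag{1.3}$$

An equilibrium can then be found from an ordinary variational inequality on $D$ (see [2, 3]).

Many methods have been proposed for other moving sets. In 2010, Zhang et al. [4] introduced a projection-like method, and in 2022, Dechboon et al. [5] studied an inertial version in Hilbert spaces. Both assume that some solution belongs to all the sets $K(x)$. Nesterov and Scrimali [6] and Shehu et al. [7] assume instead that $F$ is strongly monotone and that $K$ moves slowly. Jordan and Kamgarpour [8] treat shared constraints that are convex only for each player separately, and give an algorithm for potential games.

On the other hand, Bernasconi et al. [9] proved that monotone QVIs are PPAD-hard, using constraints designed to make one player imitate another. This is the closest earlier result that we know. It does not decide whether a *given* constraint is tractable.

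In this paper, we decide that question for packing constraints. For these, a player may always reduce its activity, and doing so never restricts the others. We fix a bounded, continuous, convex-valued map $K$ on $\mathbb R^d$ and impose it on each of $m$ blocks, which may be regarded as markets or periods. The operator $F$ couples the blocks. We prove the following.

1. For packing constraints with $\operatorname{int}D\ne\emptyset$, strongly monotone problems are tractable at every condition number if and only if the constraints are jointly convex (Corollary 3.9).
2. More generally, suppose that for each $a\in D$ the equation $x=P_{K(x)}(a)$ has only the solution $x=a$. Then either the QVI reduces to a variational inequality on $D$, or it is intractable at some finite condition number (Theorem 3.8).
3. Suppose instead that this equation has a convex solution set for every $a$. Then we find the exact threshold of tractability, in terms of the Lipschitz constant of $I-F$ (Theorem 3.7).

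The lower bounds hold for all algorithms that access $F$ through its values, so no choice of inertia or line search avoids them.

The upper bounds use Nadler's iteration [10]; see [11] for recent work on the complexity of set-valued contractions. The lower bounds start from Rubinstein's hard Brouwer maps [12], which build on [13], and from a theorem of Lin and Sternfeld [14]. The difficulty is that a game typically has a continuum of equilibria, and an algorithm may return any of them. The new ingredient, Lemmas 3.2 and 3.4, defeats every such choice with an arbitrarily small loss in the Lipschitz constant.

Section 2 collects definitions and the quoted results. Section 3 contains the algorithm and the proofs. Section 4 works out two examples, and Section 5 summarizes the results and their limits.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $P_C$ for the projection onto a closed convex set $C$. The tangent cone $\operatorname{Tan}_C(x)$ is the closure of $\mathbb R_+(C-x)$.

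Finite sets and $[0,1]$ carry the uniform probability. The $L^2$ norm on a probability space is $\|\cdot\|$, and

$$\|b\|_0:=\|b-\mathbb Eb\|.$$

**Definition 2.1.** A *constraint map* is a set-valued map $K$ on $\mathbb R^d$ that is continuous in the Hausdorff metric and whose values are nonempty closed convex subsets of one closed ball $C\subset\mathbb R^d$. We put

$$D=\{x:x\in K(x)\},\qquad \Pi(a)=\{x:x=P_{K(x)}(a)\}.$$

The map $(x,a)\mapsto P_{K(x)}(a)$ is continuous. Hence $\Pi$ has a closed graph, and its values are nonempty compact subsets of $D$ by Brouwer's theorem. In a game, $\Pi(a)$ is the set of equilibria for the costs $|x_i-a_i|^2$.

For a probability space $\Omega$, we consider (1.2) in $\mathcal H=L^2(\Omega;\mathbb R^d)$, where $y\in K(x)$ means that $y(\omega)\in K(x(\omega))$ almost everywhere. The case $\Omega=\{1,\dots,m\}$ is the problem with $m$ blocks. It has a solution for every continuous $F$, again by Brouwer's theorem. As in [4, 5], accuracy is measured by the residual

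$$r_F(x)=\|x-P_{K(x)}(x-F(x))\|.$$

We call $x$ an *$\varepsilon$-solution* if $r_F(x)\le\varepsilon$.

For $0<\lambda<1$, let $\mathcal F_\lambda$ be the class of operators $F$ on $\mathcal H$ such that $I-F$ is $\lambda$-Lipschitz. Such an operator is $(1-\lambda)$-strongly monotone and $(1+\lambda)$-Lipschitz. Conversely, if $F$ is $\mu$-strongly monotone and $L$-Lipschitz with $\mu<L$, then $(\mu/L^2)F\in\mathcal F_\lambda$ for $\lambda=\sqrt{1-\mu^2/L^2}$. Positive scaling does not change (1.2), so these classes cover all strongly monotone Lipschitz problems.

**Definition 2.2.** The map $K$ is *$\lambda$-easy* if some algorithm finds an $\varepsilon$-solution for every $F\in\mathcal F_\lambda$ and $\varepsilon\in(0,1)$ with $O(1+\log(1/\varepsilon))$ evaluations of $F$, uniformly in $\Omega$. It is *$\lambda$-hard* if there are $\varepsilon,c>0$ such that all of the following hold.

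- (a) For infinitely many $m$, every randomized algorithm that finds an $\varepsilon$-solution with probability at least $2/3$ for all $F\in\mathcal F_\lambda$ on $m$ blocks needs $2^{m^c}$ evaluations in the worst case.
- (b) Finding an $\varepsilon$-solution is PPAD-hard when $F\in\mathcal F_\lambda$ is given by a circuit.
- (c) Some $F\in\mathcal F_\lambda$ on $L^2([0,1];\mathbb R^d)$ has no $\varepsilon$-solution.

We also require that, in the instances used for (a) and (b), the $j$th block of $x-F(x)$ does not depend on the $j$th block of $x$.

The last requirement ensures that the hard instances are games whenever $K$ comes from (1.1). The cost of each player in each block is half the squared distance to a target determined by the other blocks.

The next notion comes from the theory of Lipschitz selections [15].

**Definition 2.3.** Let $R$ be a map on $\mathbb R^d$ whose values are compact subsets of a Euclidean space. A *$\Gamma$-core* of $R$ on a set $A$ is a family of nonempty compact sets $U(a)\subset R(a)$, $a\in A$, such that

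$$U(a)\subset U(a')+\Gamma|a-a'|\mathbb B\quad\text{for all }a,a'\in A.$$

Let $\Lambda(R)\in[0,\infty]$ be the infimum of all $\Gamma$ for which $R$ has a $\Gamma$-core on $\mathbb R^d$.

**Lemma 2.4.** *(a) Let the compact-valued maps $R_\nu$ decrease, let the sets $A_\nu$ increase, and let $\Gamma_\nu$ be nonincreasing with limit $\Gamma$. If each $R_\nu$ has a $\Gamma_\nu$-core on $A_\nu$, then $\bigcap_\nu R_\nu$ has a $\Gamma$-core on $\bigcup_\nu A_\nu$.*

*(b) If $R$ has a closed graph, then every $\Gamma$-core on $\mathbb Q^d$ extends to a $\Gamma$-core on $\mathbb R^d$.*

*Proof.* (a) The pointwise closure of the union of all $\Gamma_\nu$-cores of $R_\nu$ on $A_\nu$ is the largest such core. Call it $U_\nu$. Then $U_{\nu+1}\subset U_\nu$ on $A_\nu$, so the intersection $U(a)$ of the sets $U_\nu(a)$, over all $\nu$ with $a\in A_\nu$, is nonempty. Given $y\in U(a)$, choose $y_\nu\in U_\nu(a')$ with $|y-y_\nu|\le\Gamma_\nu|a-a'|$. Any cluster point of $(y_\nu)$ lies in $U(a')$ and is within $\Gamma|a-a'|$ of $y$.

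(b) A core is a Lipschitz map into the complete metric space of nonempty compact sets, so it extends by continuity. The extension lies in $R$ because the graph of $R$ is closed. □

Let $\mathcal U(\Omega)=\{u\in L^2(\Omega):|u|\le1\}$. We quote two results, with constants chosen to serve both.

**Lemma 2.5** ([12, 14]). *There are constants $C_0\ge1$ and $\delta_0,c_0>0$ with the following properties.*

*(a) For $C_0$-Lipschitz self-maps $f$ of $\mathcal U(\{1,\dots,n\})$, finding $u$ with $\|f(u)-u\|\le\delta_0$ is PPAD-hard when $f$ is given by a circuit. For infinitely many $n$, it requires $2^{c_0n}$ evaluations of $f$, even for randomized algorithms with success probability $2/3$.*

*(b) Some $C_0$-Lipschitz self-map $f$ of $\mathcal U([0,1])$ satisfies $\|f(u)-u\|>\delta_0$ for all $u$.*

Part (a) is from [12, Sections 3 and 4]; see also [16, Section 5]. Part (b) is the theorem of [14] applied to the noncompact closed convex set $\mathcal U([0,1])$.

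## 3. Main results

Throughout this section, $K$ is a constraint map. Each of the following assumptions is used only where it is named.

(B1) $\Pi(a)=\{a\}$ for every $a\in D$.

(B2) $\Pi(a)$ is convex for every $a\in\mathbb R^d$.

In a game, (B1) says that if the ideal decisions of the players are jointly feasible, then they form the only equilibrium. Both assumptions allow $\Pi$ to be multivalued.

The upper bounds come from the following form of Nadler's iteration. The core depends only on $K$, and we do not count the cost of projecting onto it.

> **Algorithm 1** Projection onto a Core
>
> **Initialization:** Take a $\Gamma$-core $U$ of $\Pi$ on $\mathbb R^d$ and a constant function $x_0$ with value in $D$.
>
> **repeat** Set $a_k=x_k-F(x_k)$. For each $\omega$, let $x_{k+1}(\omega)$ be a point of $U(a_k(\omega))$ nearest to $x_k(\omega)$, with ties broken lexicographically.
>
> **until** $r_F(x_{k+1})\le\varepsilon$.

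**Lemma 3.1.** *If $F\in\mathcal F_\lambda$ and $\Gamma\lambda<1$, then $r_F(x_{k+1})\le(\Gamma\lambda)^k\operatorname{diam}D$. Hence $K$ is $\lambda$-easy whenever $\lambda\Lambda(\Pi)<1$.*

*Proof.* For $k\ge1$, we have $x_k\in U(a_{k-1})$ pointwise, so

$$\|x_{k+1}-x_k\|\le\Gamma\|a_k-a_{k-1}\|\le\Gamma\lambda\|x_k-x_{k-1}\|.$$

Also $\|x_1-x_0\|\le\operatorname{diam}D$. Since $x_{k+1}=P_{K(x_{k+1})}(a_k)$ and projections are nonexpansive, $r_F(x_{k+1})\le\|a_{k+1}-a_k\|\le\|x_{k+1}-x_k\|$. □

For the lower bounds, we need some terminology. A *datum* is a pair $(\Omega,f)$, where $\Omega$ is $\{1,\dots,n\}$ or $[0,1]$ and $f$ is a $C_0$-Lipschitz self-map of $\mathcal U(\Omega)$. Put $\Sigma=\Omega\times\{-1,1\}$.

A *scheme of depth $p$* is a finite formula, independent of the datum, that transforms functions on $\Sigma^p$. It may use:

- rational constants and the sign coordinates;
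- pointwise sums, products and maxima;
- averaging over coordinates;
- the application of $f$ in one $\Omega$-coordinate, with the other coordinates fixed.

An input is *regular* if, in every application of $f$, the argument $u$ satisfies $\|f(u)-u\|>\delta_0$ for almost all values of the fixed coordinates. For $\Omega=\{1,\dots,n\}$, evaluating a scheme takes $O((2n)^p)$ calls to $f$, and an input that is not regular reveals a solution of the problem in Lemma 2.5(a). For the datum of Lemma 2.5(b), every input is regular.

All constants below are independent of the datum. The next lemma selects a small set, in a Lipschitz way, that always contains a part on which the input is not much larger than its mean.

**Lemma 3.2.** *Let $\Delta,L,B,\sigma>0$ with $L\Delta>1$. There are $\theta>0$ and a scheme $\chi:L^2(\Sigma^p)\to L^2(\Sigma^p)$, with $0\le\chi\le1$, such that*

*(a) $\|\chi(t)-\chi(t')\|\le L\|t-t'\|_0$ for all $t,t'$;*

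*(b) $\mathbb P(\chi(t)\ne0)\le\sigma$ for all $t$;*

*(c) $\mathbb P(\chi(t)=1\text{ and }t\le\mathbb Et+\Delta)\ge\theta$ for all regular $t$ with $|t|\le B$.*

*Proof.* Choose positive rationals $w,\zeta$ and $s<1$ such that $w+4\zeta\le\Delta$ and $1+sC_0\le Lw$. For $u\in L^2(\Omega)$, let $\bar u$ be its truncation to $[-1,1]$. Following a standard device (see [17]), average $f$ with the identity:

$$g(u)=(1-s)\bar u+sf(\bar u).$$

Then $g$ is $(1+sC_0)$-Lipschitz and $|g(u)|\le1$. Pointwise,

$$|g(u)-u|\ge|g(u)-\bar u|\ge\tfrac s2|f(\bar u)-\bar u|^2.$$

With $\gamma=s\delta_0^2/8$, it follows that

$$\|f(\bar u)-\bar u\|>\delta_0\quad\Longrightarrow\quad\mathbb E|g(u)-u|\ge4\gamma. \tag{3.1}$$

Put $q'=\zeta/(2B+\zeta)$. For a rational $h\in(0,\min\{1,\zeta\})$, let $p=\lceil(2B+\Delta)/(\gamma h)\rceil$. Since $ph^2\to0$ as $h\to0$, we can fix $h$ so that

$$ph^2/\zeta^2\le\min\{\sigma,q'/2\}. \tag{3.2}$$

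Let $t_l$ be the conditional expectation of $t$ given the first $l$ coordinates of $\Sigma^p$, so that $t_0=\mathbb Et$ and $t_p=t$. For $z\in\Sigma^{l-1}$ and $(\omega,\tau)\in\Sigma$, define

$$u_{l,z}(\omega)=\frac{t_l(z,\omega,1)-t_l(z,\omega,-1)}{2h},\qquad \xi_l(z,\omega,\tau)=h\tau\,g(u_{l,z})(\omega).$$

Then $S_l=\xi_1+\dots+\xi_l$ is a martingale with increments bounded by $h$. Let $\chi(t)$ be the truncation of $(S_p-\zeta)/w$ to $[0,1]$.

To prove (a), observe that $h\tau u_{l,z}$ is the part of $t_l-t_{l-1}$ that is odd in $\tau$. Taking the odd part is an orthogonal projection, and martingale increments are orthogonal. Therefore

$$\|S_p-S_p'\|^2\le(1+sC_0)^2\sum_{l=1}^p\|(t_l-t_{l-1})-(t_l'-t_{l-1}')\|^2=(1+sC_0)^2\|t-t'\|_0^2.$$

This gives (a). Part (b) follows from $\|S_p\|^2\le ph^2$, Chebyshev's inequality and (3.2).

To prove (c), put $Z_l=\xi_l-(t_l-t_{l-1})$. Given $z\in\Sigma^{l-1}$, this variable has mean zero and odd part $h\tau(g(u_{l,z})-u_{l,z})$. By regularity and (3.1), $\mathbb E[|Z_l|\mid z]\ge4\gamma h$, so the positive part of $Z_l$ has conditional mean at least $2\gamma h$. Since $|Z_l|\le2B+1$,

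$$\mathbb P(Z_l\ge\gamma h\mid z)\ge q:=\gamma h/(2B+1).$$

Let $G_l$ be the event that $Z_1,\dots,Z_l\ge\gamma h$ and that $l$ is the first index with $S_l\ge w+2\zeta$. These events are disjoint, and $G_l$ depends only on the first $l$ coordinates. If all of $Z_1,\dots,Z_p$ are at least $\gamma h$, then $S_p\ge p\gamma h-2B\ge\Delta$, so some $G_l$ occurs. Hence $\sum_l\mathbb P(G_l)\ge q^p$. On $G_l$, we have

$$t_l-t_0\le S_l\le w+3\zeta.$$

Condition on the first $l$ coordinates of a point of $G_l$. Markov's inequality for $t+B$ shows that $t\le t_l+\zeta$ with probability at least $q'$. By Chebyshev's inequality and (3.2), $S_p<S_l-\zeta$ has probability at most $q'/2$. Thus, with conditional probability at least $q'/2$, both $S_p\ge w+\zeta$ and $t\le t_0+\Delta$ hold. The first inequality means that $\chi(t)=1$. This proves (c) with $\theta=q^pq'/2$. □

Next, fix $\Gamma>0$, a closed ball $A\subset\mathbb R^d$, and a ball $Y=B\mathbb B\subset\mathbb R^k$. Let $R$ be a map on $A$ with a closed graph and nonempty compact convex values in $Y$. Write $A_{\mathbb Q}=A\cap\mathbb Q^d$ and $\operatorname{dist}(y,\emptyset)=\infty$.

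**Definition 3.3.** A *$(\lambda,\sigma)$-test at $a\in A_{\mathbb Q}$* is a scheme $T:L^2(\Sigma^p;\mathbb R^k)\to L^2(\Sigma^p;A)$ such that, for all $b,b'$,

$$\|T(b)-T(b')\|\le\lambda\|b-b'\|_0,\qquad\mathbb P(T(b)\ne a)\le\sigma.$$

A compact convex set $Q\subset Y$, possibly empty, is *enforceable at $a$* if for all $\rho,\sigma>0$ and $\lambda>1/\Gamma$ there are a $(\lambda,\sigma)$-test $T$ at $a$ and $\theta>0$ such that

$$\mathbb E\operatorname{dist}\bigl(b,R(T(b))\bigr)\ge\theta \tag{3.3}$$

for every regular $Y$-valued $b$ with $\operatorname{dist}(\mathbb Eb,Q)\ge\rho$. Here $R$ acts pointwise, and $\rho$ is called the *margin*.

By Jensen's inequality, the constant test shows that $R(a)$ is enforceable at $a$. By the same inequality, we may increase the depth of a test, keeping all its properties, by first averaging over the additional coordinates.

The following lemma transfers a restriction from one point to another.

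**Lemma 3.4.** *Let $Q$ and $Q'$ be nonempty and enforceable at $a$ and $a'$, respectively. Let $e$ be a rational unit vector and $\alpha=\max_{y\in Q'}\langle e,y\rangle$. Then*

$$Q''=\{y\in Q:\langle e,y\rangle\le\alpha+\Gamma|a-a'|\}$$

*is enforceable at $a$.*

*Proof.* Let $\rho,\sigma>0$ and $\lambda>1/\Gamma$. By compactness, there is $\rho'>0$ such that every $y\in Y$ with $\operatorname{dist}(y,Q'')\ge\rho$ satisfies

$$\operatorname{dist}(y,Q)\ge2\rho'\qquad\text{or}\qquad\langle e,y\rangle\ge\alpha+\Gamma|a-a'|+2\rho'. \tag{3.4}$$

Put $\Delta=\Gamma|a-a'|+\rho'$, and choose $L>1/\Delta$ with $L|a-a'|\le1/\Gamma$. Apply Lemma 3.2 with $\sigma_0=\min\{\sigma/2,\rho'/(4B)\}$ in place of $\sigma$. This gives a scheme of depth $p$ and a constant $\theta_0$.

Fix $\lambda_1\in(1/\Gamma,\lambda)$, and put $C_1=4(\operatorname{diam}A)^2\lambda^2/(\lambda^2-\lambda_1^2)$. Choose $\sigma_1\in(0,\sigma/2)$ so that

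$$L^2\bigl(|a-a'|^2+C_1\sigma_1\bigr)\le\lambda^2. \tag{3.5}$$

Take $(\lambda_1,\sigma_1)$-tests $T_1$ for $Q$ at $a$ and $T_2$ for $Q'$ at $a'$. We choose both with margin $\rho'$ and with a common depth $p'$, and we call their constants $\theta_1$ and $\theta_2$.

For a function $b$ on $\Sigma^p\times\Sigma^{p'}$, write $b_z=b(z,\cdot)$, $\beta(z)=\mathbb Eb_z$ and $\chi=\chi(-\langle e,\beta\rangle)$. Define

$$T(b)(z,\cdot)=(1-\chi(z))\,T_1(b_z)+\chi(z)\,T_2(b_z).$$

This is an $A$-valued scheme, and $\mathbb P(T(b)\ne a)\le\sigma_0+\sigma_1\le\sigma$.

We now estimate its Lipschitz constant. Let $\tilde b$ be a second input. On the fibre over $z$,

$$T(b)-T(\tilde b)=(\chi-\tilde\chi)\bigl(T_2(b_z)-T_1(b_z)\bigr)+W_z,$$

where $W_z$ is a convex combination of $T_1(b_z)-T_1(\tilde b_z)$ and $T_2(b_z)-T_2(\tilde b_z)$. Hence $\|W_z\|\le\lambda_1\|b_z-\tilde b_z\|_0$.

Outside a set of probability at most $4\sigma_1$ in the fibre, all four outputs equal their base points. There the difference is $(\chi-\tilde\chi)(a'-a)$. The squared norm of the difference on the fibre is therefore at most

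$$|\chi-\tilde\chi|^2|a-a'|^2+\Bigl(2\sqrt{\sigma_1}\,(\operatorname{diam}A)\,|\chi-\tilde\chi|+\lambda_1\|b_z-\tilde b_z\|_0\Bigr)^2.$$

By the Cauchy–Schwarz inequality, this is at most

$$\bigl(|a-a'|^2+C_1\sigma_1\bigr)|\chi-\tilde\chi|^2+\lambda^2\|b_z-\tilde b_z\|_0^2.$$

Integrating over $z$ and using Lemma 3.2(a) and (3.5), we obtain

$$\|T(b)-T(\tilde b)\|^2\le\lambda^2\Bigl(\|\beta-\tilde\beta\|_0^2+\mathbb E_z\|b_z-\tilde b_z\|_0^2\Bigr)=\lambda^2\|b-\tilde b\|_0^2.$$

Thus $T$ is a $(\lambda,\sigma)$-test at $a$.

Finally, let $b$ be regular and $Y$-valued, with $\operatorname{dist}(\mathbb Eb,Q'')\ge\rho$. Then $-\langle e,\beta\rangle$ is regular for $\chi$, and almost every $b_z$ is regular for $T_1$ and $T_2$. Apply (3.4) to $y=\mathbb Eb=\mathbb E\beta$.

In the first case, convexity gives $\mathbb E\operatorname{dist}(\beta,Q)\ge2\rho'$. This distance is at most $2B$, so it is at least $\rho'$ with probability at least $\rho'/(2B)$. After removing the fibres with $\chi\ne0$, a set of probability at least $\rho'/(4B)$ remains. On these fibres $T$ agrees with $T_1$, so (3.3) holds with $\theta_1\rho'/(4B)$.

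In the second case, Lemma 3.2(c) gives fibres of total probability at least $\theta_0$ on which $\chi=1$ and

$$\langle e,\beta\rangle\ge\langle e,y\rangle-\Delta\ge\alpha+\rho'.$$

On these fibres $\operatorname{dist}(\beta,Q')\ge\rho'$ and $T$ agrees with $T_2$, so (3.3) holds with $\theta_0\theta_2$. The smaller of the two constants serves in both cases. □

**Lemma 3.5.** *If $R$ has no $\Gamma$-core on $A_{\mathbb Q}$, then the empty set is enforceable at some $a\in A_{\mathbb Q}$.*

*Proof.* Suppose that all enforceable sets are nonempty. Let $\mathcal G(a)$ consist of the sets obtained from $R(a)$ by finitely many cuts of the kind in Lemma 3.4. This family is closed under finite intersections, and its members are enforceable at $a$. Hence $U(a)=\bigcap\mathcal G(a)$ is a nonempty compact subset of $R(a)$.

Rational unit vectors are dense in the sphere. The cuts therefore show that

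$$U(a)\subset Q'+\Gamma|a-a'|\mathbb B\quad\text{for every }Q'\in\mathcal G(a').$$

For $y\in U(a)$, the compact sets $Q'\cap(y+\Gamma|a-a'|\mathbb B)$ thus have the finite intersection property. It follows that $y\in U(a')+\Gamma|a-a'|\mathbb B$. So $U$ is a $\Gamma$-core, a contradiction. □

We can now prove the general lower bound. It needs neither (B1) nor (B2).

**Theorem 3.6.** *Let $\psi:\mathbb R^d\to\mathbb R^k$ be nonexpansive, and put $R^\psi(a)=\operatorname{conv}\psi(\Pi(a))$. If $0<\lambda<1$ and $\lambda\Lambda(R^\psi)>1$, then $K$ is $\lambda$-hard.*

*Proof.* Choose $\Gamma$ with $1/\lambda<\Gamma<\Lambda(R^\psi)$. Fix a rational cube $C'\supset C+\mathbb B$ and a ball $Y=B\mathbb B\supset\psi(C')+\mathbb B$. For $0<\eta\le1$, put

$$R_\eta(a)=\operatorname{conv}\{\psi(x):|x-P_{K(x)}(a)|\le\eta\}+\eta\mathbb B.$$

These maps have closed graphs and nonempty compact convex values in $Y$, and they decrease to $R^\psi$ as $\eta\downarrow0$. By Lemma 2.4, there is $\eta$ such that $R_\eta$ has no $\Gamma$-core on the rational points of $A=\eta^{-1}\mathbb B$.

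By Lemma 3.5, there are $\theta>0$ and a $\lambda$-Lipschitz scheme $T$, of some depth $p\ge1$, such that

$$\mathbb E\operatorname{dist}\bigl(b,R_\eta(T(b))\bigr)\ge\theta\quad\text{for every regular }Y\text{-valued }b. \tag{3.6}$$

Choose a polynomial map with rational coefficients that is nonexpansive on $C'$ and within $\eta$ of $\psi$ there. Such a map is obtained by mollifying $\psi$, multiplying by a factor slightly below one, and approximating in the $C^1$ norm. Let $\phi$ be its composition with $P_{C'}$. Then $\phi$ is nonexpansive and takes values in $Y$.

Let $M\ge2$ be an integer. For a function $x=(x^1,\dots,x^M)$ on $\Sigma^p\times\{1,\dots,M\}$, set

$$b=\frac1M\sum_j\phi(x^j),\qquad b^{-j}=\frac1{M-1}\sum_{j'\ne j}\phi(x^{j'}),\qquad F(x)^j=x^j-T(b^{-j}).$$

Jensen's inequality shows that $F\in\mathcal F_\lambda$. No block of $x-F(x)$ depends on the same block of $x$.

Let $\kappa^j=|x^j-P_{K(x^j)}(T(b))|$, taken pointwise. Since $|b-b^{-j}|\le2B/M$, we have $\|\kappa\|\le r_F(x)+2B/M$. Wherever $\kappa^j\le\eta$, we have $x^j\in C'$ and $\phi(x^j)\in R_\eta(T(b))$. Convexity and Markov's inequality now give

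$$\mathbb E\operatorname{dist}\bigl(b,R_\eta(T(b))\bigr)\le2B\,\mathbb P(\kappa>\eta)\le\frac{2B}{\eta}\Bigl(r_F(x)+\frac{2B}M\Bigr).$$

Fix $M$ and $\varepsilon>0$ so that the right side is less than $\theta$ whenever $r_F(x)\le\varepsilon$. By (3.6), *if $x$ is an $\varepsilon$-solution, then $b$ is not regular.*

For the datum of Lemma 2.5(b), every input is regular, so there is no $\varepsilon$-solution. The underlying probability space is isomorphic to $[0,1]$. This proves Definition 2.2(c).

For $\Omega=\{1,\dots,n\}$, the problem has $m=M(2n)^p$ blocks. A circuit for $F$ is obtained from one for $f$ in polynomial time. Given an $\varepsilon$-solution, we evaluate $T(b)$ and inspect the calls to $f$. One of their arguments satisfies $\|f(u)-u\|\le\delta_0$. This proves (b).

This last step, like each evaluation of $F$, uses $O(m)$ evaluations of $f$. By Lemma 2.5(a), a successful algorithm with $q$ evaluations of $F$ must have $(q+1)m\ge c_12^{c_0n}$ for a constant $c_1>0$ and infinitely many $n$. This proves (a) with $c=1/(p+1)$. □

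**Theorem 3.7.** *Suppose that (B2) holds, and let $0<\lambda<1$. Then $K$ is $\lambda$-easy if $\lambda\Lambda(\Pi)<1$, and $\lambda$-hard if $\lambda\Lambda(\Pi)>1$.*

*Proof.* Use Lemma 3.1, and Theorem 3.6 with $\psi$ equal to the identity. □

When the sets $\Pi(a)$ are not convex, nonlinear choices of $\psi$ still determine whether all condition numbers are tractable.

**Theorem 3.8.** *Suppose that (B1) holds. Then exactly one of the following is true.*

*(i) $D$ is convex and $K(x)\subset x+\operatorname{Tan}_D(x)$ for all $x\in D$. In this case $K$ is $\lambda$-easy for every $\lambda<1$, by the iteration $x_{k+1}=P_D(x_k-F(x_k))$.*

*(ii) $K$ is $\lambda$-hard for some $\lambda<1$.*

*Proof.* Assume the conditions in (i), and let $x=P_D(a)$. Then $x\in K(x)$ and $\langle a-x,y-x\rangle\le0$ for all $y\in K(x)$, so $x\in\Pi(a)$. Thus $a\mapsto\{P_D(a)\}$ is a $1$-core of $\Pi$. Lemma 3.1 applies and excludes (ii).

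Now suppose that (ii) fails. By Theorem 3.6 and Lemma 2.4(a), $R^\psi$ has a $1$-core on $\mathbb R^d$ for every nonexpansive $\psi$. By (B1), every such core satisfies $U(y)=\{\psi(y)\}$ for $y\in D$.

First we show that $D$ is convex. Let $a$ lie strictly between $y_-,y_+\in D$. Let $\ell$ be the line through these points, with unit direction $e$. The map

$$\psi(x)=\bigl(\langle e,x\rangle,\operatorname{dist}(x,\ell)\bigr)$$

is nonexpansive, and it is an isometry on $\ell$. A point of $U(a)$ is within $|a-y_\pm|$ of $\psi(y_\pm)$ for both signs, so it equals $\psi(a)$. Its second coordinate is zero, and it belongs to $\operatorname{conv}\psi(\Pi(a))$. Hence some $x\in\Pi(a)$ lies on $\ell$.

Suppose that $x\ne a$. The projection onto $K(x)$ maps the whole ray from $x$ through $a$ to $x$. This ray contains one of the points $y_\pm$ beyond $a$; call it $y$. Then $x\in\Pi(y)$ and $x\ne y$, contrary to (B1). Therefore $a=x\in D$.

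Next, let $z\in D$, $y\in K(z)$ and $w=y-z$. Take $\psi(x)=|x-z|$. Since $U(z)=\{0\}$, for each $t>0$ there is $x_t\in\Pi(z+tw)$ with $|x_t-z|\le t|w|$. For $v_t=z+tw-x_t$, this inequality reads

$$|v_t|^2\le2t\langle v_t,w\rangle.$$

As $t\to0$, we have $x_t\to z$, so there are $y_t\in K(x_t)$ with $y_t\to y$. Since $\langle v_t,y_t-x_t\rangle\le0$,

$$\langle v_t,w\rangle\le|v_t|\,|w-(y_t-x_t)|=o(1)\,|v_t|.$$

Hence $|v_t|=o(t)$, and $(x_t-z)/t\to w$. As $x_t\in D$, we conclude that $w\in\operatorname{Tan}_D(z)$. □

We return to games. Vectors are ordered coordinatewise. A constraint map $K(x)=\prod_iK_i(x_{-i})$ with values in $\mathbb R^d_+$ consists of *packing constraints* if

- $0\le y'\le y$ and $y\in K(x)$ imply $y'\in K(x)$, and
- $x\le x'$ implies $K(x')\subset K(x)$.

Different players may face different constraints, and $D$ need not be convex.

**Corollary 3.9.** *Let $K$ consist of packing constraints, with $\operatorname{int}D\ne\emptyset$. If the constraints are jointly convex, then $K$ is $\lambda$-easy for every $\lambda<1$. Otherwise, $K$ is $\lambda$-hard for some $\lambda<1$.*

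*Proof.* Let $a\in D$ and $x\in\Pi(a)$. The coordinatewise minimum of $x$ and $a$ belongs to $K(x)$ and is at least as close to $a$ as $x$ is. Hence $x\le a$. Then $a\in K(a)\subset K(x)$, so $x=a$. Thus (B1) holds, and it remains to identify Theorem 3.8(i) with joint convexity.

Under joint convexity, let $x\in D$ and $y\in K(x)$. Then $y-x$ is the sum of the vectors $(y_i,x_{-i})-x$. Each of them lies in the convex cone $\operatorname{Tan}_D(x)$, so (i) holds.

Conversely, assume (i). The inclusion $\supset$ in (1.3) follows from the definition of $D$. Let $x\in\operatorname{int}D$ and $y_i\in K_i(x_{-i})$, and suppose that $y=(y_i,x_{-i})\notin D$. Let $z$ be the point at which the segment from $x$ to $y$ leaves $D$, and let $v\ne0$ be an outer normal to $D$ at $z$. Then $\langle v,z-x\rangle>0$, and hence $\langle v,y-z\rangle>0$. But $z\in K(z)$ and $z_{-i}=x_{-i}$ give $y\in K(z)$, which contradicts (i).

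So (1.3) holds on $\operatorname{int}D$. It extends to $D$ because $K$ is continuous and $D$ is the closure of its interior. □

## 4. Examples

The constants in this section are computed by hand. The first example has a shared constraint that is linear in each player's own decision.

**Example 4.1.** Two players choose $x_1,x_2\in[0,2]$ subject to $x_1x_2\le1$. That is,

$$K_1(x_2)=\bigl[0,1/\max\{x_2,\tfrac12\}\bigr],\qquad K_2(x_1)=\bigl[0,1/\max\{x_1,\tfrac12\}\bigr].$$

For $a\ge0$, the set $\Pi(a)$ consists of the maximal points of $D\cap[0,a]$.

Take $y_+=(2,\frac12)$, $y_-=(\frac12,2)$ and their midpoint $a=(\frac54,\frac54)$. Then

$$\Pi(y_\pm)=\{y_\pm\},\qquad\Pi(a)=\{(s,1/s):\tfrac45\le s\le\tfrac54\}.$$

Every $x\in\operatorname{conv}\Pi(a)$ has $x_1+x_2\le\frac{41}{20}$, and hence $|x-a|\ge0.3\,|a-y_\pm|$. By the parallelogram law,

$$\max_\pm|x-y_\pm|^2\ge1.09\,|a-y_+|^2.$$

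Thus $\Lambda(\operatorname{conv}\Pi)\ge\sqrt{1.09}>1/0.96$. By Theorem 3.6, this constraint is $0.96$-hard, and the hard games have condition number at most $49$. If $x_1x_2\le1$ is replaced by $x_1+x_2\le\frac52$, then $D$ becomes its convex hull and every condition number is tractable.

No comparison of just two inputs detects this obstruction. Given $a,a'\ge0$, choose a maximal point $z$ of $D\cap[0,\min\{a,a'\}]$, and enlarge it to maximal points $x\in\Pi(a)$ and $x'\in\Pi(a')$. If $z_i<\min\{a_i,a_i'\}$, then maximality of $z$ forces $x_i=x_i'=z_i$. Otherwise, both $x_i$ and $x_i'$ lie between $a_i$ and $a_i'$. Hence $|x-x'|\le|a-a'|$.

The second example modifies the constraints of the oligopoly in [5].

**Example 4.2.** Five vendors choose outputs in $[1,150]$, and the joint production bound is $700$. A set $E$ of $k$ vendors, where $1\le k\le4$, is exempt from this bound. The remaining set $S$ must respect it. We extend $K$ outside the box by truncating its argument.

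Let $\bar a$ be the truncation of $a$ to the box. Then

$$\Pi(a)=\Bigl\{x:\ x\le\bar a,\ \ x_E=\bar a_E,\ \ \textstyle\sum_ix_i=\min\{\sum_i\bar a_i,700\}\Bigr\},$$

so (B2) holds. Sharing the excess equally within $S$ gives the selection

$$a\mapsto\bar a-\frac{(\sum_i\bar a_i-700)_+}{5-k}\,\mathbf 1_S.$$

As a function of $\bar a$, it is continuous and piecewise affine. Its Jacobians are $I$ and the oblique projection $I-\mathbf 1_S\mathbf 1^T/(5-k)$, whose norm is $\sqrt{5/(5-k)}$.

For a matching lower bound, take $a=140\cdot\mathbf 1$ and $a'=a+\mathbf 1_E$. Then $\Pi(a)=\{a\}$ and $|a'-a|^2=k$, while every $x\in\Pi(a')$ satisfies $|x-a|^2\ge k+k^2/(5-k)$. Therefore $\Lambda(\Pi)=\sqrt{5/(5-k)}$.

By Theorem 3.7, the game with many such markets is $\lambda$-easy for $\lambda<\sqrt{1-k/5}$ and $\lambda$-hard for $\sqrt{1-k/5}<\lambda<1$.

## 5. Conclusion

For bounded continuous packing constraints imposed blockwise, with a feasible set that has interior points, Rosen's joint convexity is necessary and sufficient for tractability at all condition numbers. Outside this class, efficient methods need assumptions on $F$ beyond strong monotonicity and Lipschitz continuity. In a Hilbert space, such assumptions are needed even for approximate solutions to exist.

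The lower bound is $2^{m^c}$ rather than $2^{cm}$, and the constants $\varepsilon$ and $c$ depend on $K$ and $\lambda$ and may be very small. Theorem 3.7 does not decide the case $\lambda\Lambda(\Pi)=1$. For maps that satisfy neither (B1) nor (B2), Lemma 3.1 and Theorem 3.6 remain valid, but we do not obtain a complete classification.

## References

[1] Rosen JB. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica. 1965;33(3):520-34.

[2] Harker PT. Generalized Nash games and quasi-variational inequalities. European J Oper Res. 1991;54(1):81-94.

[3] Facchinei F, Fischer A, Piccialli V. On generalized Nash games and variational inequalities. Oper Res Lett. 2007;35(2):159-64.

[4] Zhang J, Qu B, Xiu N. Some projection-like methods for the generalized Nash equilibria. Comput Optim Appl. 2010;45(1):89-109.

[5] Dechboon P, Kumam P, Chaipunya P. An inertial projection-like method for solving a generalized Nash equilibrium problem. Science & Technology Asia. 2022;27(3):109-20.

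[6] Nesterov Yu, Scrimali L. Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin Dyn Syst. 2011;31(4):1383-96.

[7] Shehu Y, Gibali A, Sagratella S. Inertial projection-type methods for solving quasi-variational inequalities in real Hilbert spaces. J Optim Theory Appl. 2020;184(3):877-94.

[8] Jordan P, Kamgarpour M. Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032.

[9] Bernasconi M, Castiglioni M, Celli A, Farina G. Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248.

[10] Nadler SB Jr. Multi-valued contraction mappings. Pacific J Math. 1969;30(2):475-88.

[11] Vlatakis-Gkaragkounis EV, Xiong P. On the complexity of finding fixed points for set-valued contractions. arXiv:2609.14101.

[12] Rubinstein A. Settling the complexity of computing approximate two-player Nash equilibria. In: Proceedings of FOCS; 2016. p. 258-65. Full version: arXiv:1606.04550.

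[13] Hirsch MD, Papadimitriou CH, Vavasis SA. Exponential lower bounds for finding Brouwer fixed points. J Complexity. 1989;5(4):379-416.

[14] Lin PK, Sternfeld Y. Convex sets with the Lipschitz fixed point property are compact. Proc Amer Math Soc. 1985;93(4):633-9.

[15] Fefferman C, Shvartsman P. Sharp finiteness principles for Lipschitz selections. Geom Funct Anal. 2018;28(6):1641-705.

[16] Attias I, Dagan Y, Daskalakis C, Yao R, Zampetakis M. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.

[17] Goebel K, Kirk WA. Topics in metric fixed point theory. Cambridge: Cambridge University Press; 1990.
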